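# Variance Reduction by Importance Sampling over Batches: Learning the Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic reweighted gradient (SRG) learns the best way to sample one gradient from a strongly convex finite sum, and its error is governed by the resulting variance $\sigma_*^2$. We replace $\sigma_*^2$ by $\sigma_b^2$, the smallest variance of any unbiased nonnegative reweighting of $b$ gradients at the minimizer of the given problem. Our method learns this reweighting while it runs, from a table of $O(b\log n)$ numbers per component, and uses no control variates. Its leading constant is arbitrarily close to optimal, including for $b=1$. It converges linearly on every problem on which some such reweighting with deterministic step sizes does. Since the optimal reweighting is NP-hard to compute for large $b$, we also give a polynomial-time variant. With memory $O(r(n+d))$, it removes the gradient noise in the best $r$-dimensional subspace.

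## 1 Introduction

We study the minimization of a $\mu$-strongly convex sum

$$F(x):=\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where $f_i$ is convex and $L_i$-smooth. Write $x^*$ for the minimizer and $\Lambda:=\sum_iL_i$. Stochastic gradient descent (SGD) replaces $\nabla F(x)$ by $\sum_i w^i\nabla f_i(x)$, where $w\ge0$ is a random vector whose mean is the all-ones vector $\mathbf 1$. If $w$ always has at most $b$ nonzero entries, we call its law a *$b$-design*.

Control variate methods such as SAGA and SVRG remove the variance of this estimator by storing $nd$ numbers or by evaluating gradients at a snapshot. Importance sampling changes only the design. Needell et al. [3] and Gower et al. [4] analyse fixed designs. At $x^*$, the optimal variance of a $1$-design is $\sigma_*^2=(\sum_i\|\nabla f_i(x^*)\|)^2$, but the optimal probabilities depend on the unknown minimizer.

El Hanchi [1, Theorem 1] showed that SRG learns these probabilities. Its Lyapunov function contracts up to a term between $2\alpha^2\sigma_*^2$ and $4\alpha^2\sigma_*^2$ per step of size $\alpha$. The strongest later guarantee we know in this setting is that of El Hanchi, Stephens and Maddison [2]. They reach mean squared error $\varepsilon$ with

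$$O\Big(\Big(n+\frac\Lambda\mu+\frac{\sigma_*^2}{\mu^2\varepsilon}\Big)\log\frac1\varepsilon\Big)$$

gradients. Decreasing step sizes remove the logarithm from the last term, but not the term itself.

Within a batch, gradients can be chosen to cancel. Stratified and antithetic sampling [5, 6] exploit particular kinds of cancellation. Carathéodory sampling [7] matches a full gradient with a small weighted subset, then reuses that subset as a biased estimator. Low-rank thinning [8] uses approximate low rank to reorder an epoch. To our knowledge, no earlier method learns a design that competes with the best $b$-design for $b\ge2$.

In this paper we give such a method. Let $\sigma_b^2$ be the infimum of the variance at $x^*$ over all $b$-designs.

- **Optimal design.** For any small $\theta>0$, the leading term of our gradient complexity is $(1+O(\theta))\,b\sigma_b^2/(\mu^2\varepsilon)$. One always has $b\sigma_b^2\le\sigma_*^2$. If $b$ exceeds the rank of the gradients at $x^*$, then $\sigma_b=0$ and convergence is linear.
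- **Single gradients.** For $b=1$ we obtain the sharp leading constant. We also divide the transient $(n+\Lambda/\mu)\log(1/\varepsilon)$ by $\log(2+n\mu/\Lambda)$, a type of gain known for SVRG [9].
- **Efficient design.** With batches of size $O(r)$, memory $O(r(n+d))$ and sampling time $\mathrm{poly}(r,\log n)$, the leading term is $O(\tau_r^2/(\mu^2\varepsilon))$. Here $\tau_r=\min_{\dim U\le r}\sum_i\operatorname{dist}(\nabla f_i(x^*),U)\le\sigma_*$.
- **Lower bound.** On every problem with $\sigma_b>0$, no sequence of $b$-designs with deterministic step sizes has error $o(1/k)$ after $k$ steps.

These results concern methods that only reweight current gradients. We do not claim to beat control variates in the unrestricted oracle model.

## 2 Algorithms

A *table* is a matrix $G$ with columns $g^1,\dots,g^n$. Let $G(x)$ have columns $\nabla f_i(x)$, and let $G_*:=G(x^*)$. For $1\le b\le n$ and $r\ge0$, define

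$$\sigma_b(G):=\min\Big\{\sum_{A\subseteq[n],\,|A|=b}\|Gu_A\|\;:\;u_A\ge0,\ \operatorname{supp}u_A\subseteq A,\ \sum_Au_A=\mathbf 1\Big\}, \tag{2}$$

$$\tau_r(G):=\min_{\dim U\le r}\sum_i\operatorname{dist}(g^i,U),$$

where $U$ ranges over linear subspaces. We abbreviate $\sigma_b:=\sigma_b(G_*)$ and $\tau_r:=\tau_r(G_*)$. Lemma 2 shows that this agrees with the introduction.

Like SRG, the algorithm builds its design from past gradients. It stores only a sketch $Y^t=S^tG^t$ of the table $G^t$.

**Algorithm 1:** Batch SRG

**Parameters:** batch size $b$, epoch length $J\ge1$, step sizes $(\alpha_t)$, Rule A or Rule B

**Initialization:** $x_0\in\mathbb R^d$, $G^0=0$, $Y^0=0$

For each epoch $t=0,1,2,\dots$:

1. Build a $b$-design from $Y^t$ using the rule.
2. Draw a fresh standard Gaussian matrix $S^{t+1}\in\mathbb R^{m\times d}$ and a uniform shift $c\in\{0,\dots,J-1\}$. Set $k_i=tJ+\big((c+\lfloor (i-1)J/n\rfloor)\bmod J\big)$.
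3. For $k=tJ,\dots,(t+1)J-1$:
   - draw $w_k$ from the design and set $x_{k+1}=x_k-\alpha_t\sum_iw_k^i\nabla f_i(x_k)$;
   - for each $i$ with $k_i=k$, let column $i$ of $G^{t+1}$ be $\nabla f_i(x_k)$, and store its sketch in $Y^{t+1}$.

An epoch uses at most $bJ+n$ gradients, all at the current iterate. At most $\lceil n/J\rceil$ table entries are computed in any one iteration.

**Rule A (optimal).** Fix $\theta\in(0,1/4]$ and $m=\lceil C_0\theta^{-2}b\log(n/\theta)\rceil$, where $C_0$ is a large absolute constant. Let $(u_A)$ solve (2) for $Y$. Draw $A$ with probability

$$\pi_A=(1-\theta)\frac{\|Yu_A\|}{\sigma_b(Y)}+\theta\,\frac{\sum_iL_iu_A^i}{\Lambda}$$

and return $w=u_A/\pi_A$. If $\sigma_b(Y)=0$, use $\pi_A=\sum_iL_iu_A^i/\Lambda$. For $b=1$ we take $Y=G$ and store only the $n$ column norms.

We assume exact arithmetic and an exact solution of (2). This convex program has $b\binom nb$ variables, and the stated table size does not include the solver's workspace. The second rule avoids this cost.

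**Rule B (efficient).** Fix $r\ge1$, $m=12r$ and $16(m+1)\le b\le n$. Set $\ell_i=1$ for the nonzero columns $y^i$ of $Y$, and $\ell_i=0$ otherwise. Repeat $\lceil\log_2\log_2n\rceil$ times the simultaneous update

$$\ell_i\leftarrow\big((y^i)^\top M^+y^i\big)^{1/2},\qquad M=\sum_{j:\,y^j\ne0}\frac{y^j(y^j)^\top}{\ell_j}.$$

This is the $\ell_1$ Lewis weight iteration of Cohen and Peng [10]. Put

$$p^i=\frac{\ell_i}{2\sum_j\ell_j}+\frac{L_i}{2\Lambda},$$

or $p^i=L_i/\Lambda$ if $Y=0$. Use the design that Lemma 4 constructs from $(Y,p)$.

Rule B needs $O(r(n+d))$ memory in total. Sketching and preprocessing take $O(nrd+nr^2\log\log n)$ operations per epoch, and each draw takes $\mathrm{poly}(b,\log n)$. We have not optimized its constants.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 1.** *$F$ is $\mu$-strongly convex.*

**Assumption 2.** *Each $f_i$ is differentiable and convex.*

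**Assumption 3.** *Each $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$.*

The setting of [1] is $L_i=L$. Let $L_F\le\Lambda$ be the Lipschitz constant of $\nabla F$. The letter $C$ denotes absolute constants. Define

$$D(x):=\langle\nabla F(x),x-x^*\rangle,\qquad |Z|^2:=\sum_i\frac{\|z^i\|^2}{L_i}.$$

Cauchy–Schwarz gives $\sum_i\|z^i\|\le\sqrt\Lambda\,|Z|$. The next lemma collects standard consequences of strong convexity, smoothness and co-coercivity.

**Lemma 1.** *For all $x$,*

$$\mu\|x-x^*\|^2\le D(x)\le L_F\|x-x^*\|^2,\qquad |G(x)-G_*|^2\le D(x),\qquad \|\nabla F(x)\|^2\le L_FD(x).$$

### 3.2 Bounding sub-optimality of designs

**Lemma 2.**

*(a) $\sigma_b(G)^2$ is the infimum of $\mathbb E\|Gw\|^2$ over all $b$-designs.*

*(b) Replacing $G$ by $G+Z$ changes each of $\sigma_b(G)$ and $\tau_r(G)$ by at most $\sum_i\|z^i\|$.*

*(c) We have $\sigma_1=\sigma_*$ and $b\sigma_b^2\le\sigma_*^2$. If $\operatorname{rank}G_*<b$, then $\sigma_b=0$.*

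*Proof.* (a) Given a design, let $A(w)$ be the first set of size $b$ that contains the support of $w$. The vectors $u_A=\mathbb E[w\,1_{\{A(w)=A\}}]$ are feasible in (2). By Jensen's inequality,

$$(\mathbb E\|Gw\|^2)^{1/2}\ge\mathbb E\|Gw\|\ge\sum_A\|Gu_A\|\ge\sigma_b(G).$$

Conversely, take a minimizer of (2), draw $A$ with probability $\pi_A\propto\|Gu_A\|+\delta$, set $w=u_A/\pi_A$, and let $\delta\downarrow0$.

(b) Every feasible family satisfies $\sum_A\|Zu_A\|\le\sum_i\|z^i\|$. For $\tau_r$, use that the distance to a subspace is $1$-Lipschitz.

(c) The first claim is immediate. For the second, average $b$ independent draws from a $1$-design and use $G_*\mathbf 1=0$. For the third, write $\mathbf 1$ as a sum of vectors on extreme rays of the cone $\{u\ge0:G_*u=0\}$. Each has at most $\operatorname{rank}G_*+1$ nonzero entries. □

Low rank is only one way for $\sigma_b$ to be small. If the columns of $G_*$ are $\pm e_1,\dots,\pm e_{n/2}$, then the spectrum is flat and $\tau_r\ge n-2r$, yet $\sigma_2=0$.

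**Lemma 3.** *Fix $G$ and apply Rule A to $Y=SG$. For every realization of $S$ and every table $Z$,*

$$\mathbb E_w\|Zw\|^2\le\frac\Lambda\theta|Z|^2.$$

*Moreover, $\mathbb E_S\mathbb E_w\|Gw\|^2\le\sigma_b(G)^2/(1-\theta)^2$.*

*Proof.* By Cauchy–Schwarz,

$$\|Zu_A\|^2\le\Big(\sum_iL_iu_A^i\Big)\sum_i\frac{u_A^i\|z^i\|^2}{L_i}.$$

Dividing by $\pi_A$ and summing over the nonzero $u_A$ gives the first claim.

The second claim is immediate if $b=1$ or $G=0$. Otherwise rescale $S$ to have entries of variance $1/m$, which does not change the design. Let $\zeta$ and $1/\xi$ be the largest and smallest values of $\|Sz\|$ over unit vectors $z$ in the span of some $b$ columns of $G$. Then

$$\mathbb E_w\|Gw\|^2\le\xi^2\sum_A\frac{\|Yu_A\|^2}{\pi_A}\le\frac{\xi^2\sigma_b(Y)^2}{1-\theta}\le\frac{\xi^2\zeta^2\sigma_b(G)^2}{1-\theta}.$$

It remains to show $\mathbb E\,\xi^2\zeta^2\le1+\theta$. We use two facts about an $m\times b$ matrix with independent $N(0,1/m)$ entries, where $m\ge2b+4$.

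- All its singular values are within $\sqrt{b/m}+u$ of $1$, except with probability at most $2e^{-mu^2/2}$ [11, Theorem II.13].
- For $u\ge1$, its smallest singular value is below $1/(2eu)$ with probability at most $u^{-m/2}$ [12, Proposition 10.4].

Take a union bound over at most $n^b$ subspaces. For large $C_0$ this gives $\mathbb P(\zeta>2+u)\le2e^{-u^2}$ for $u\ge1$, and $\mathbb P(\xi>2eu)\le u^{-m/4}$ for $u\ge e$. Hence $\mathbb E\,\xi^4\zeta^4\le C_1$, an absolute constant that does not grow with $C_0$.

Now use the first fact with $u=\theta/40$. For large $C_0$, it gives $\xi^2\zeta^2\le1+\theta/2$ outside an event of probability at most $2n^be^{-m\theta^2/3200}\le\theta^2/(4C_1)$. By Cauchy–Schwarz, that event contributes at most $\theta/2$ to the expectation. □

Rule B requires two lemmas. The first is a variant of balanced sampling [13] and sub-isotropic rounding [14], organized hierarchically as in recombination [15] so that draws are fast.

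**Lemma 4.** *Let $Y\in\mathbb R^{m\times n}$, let $p$ be a positive probability vector, and let $b\ge16(m+1)$. There is a $b$-design such that $Yw=Y\mathbf 1$ always holds and, for every table $Z$,*

$$\mathbb E\|Z(w-\mathbf 1)\|^2\le\frac{53}b\sum_i\frac{\|z^i\|^2}{p^i}.$$

*After $O(nm)$ preprocessing, a draw takes $\mathrm{poly}(b,\log n)$ operations and $O(nm)$ memory.*

*Proof. Removing one atom.* Let $v$ be a probability vector with $N>b$ positive entries. We perturb it while preserving $m+1$ given linear functionals, one of which is the total mass.

Put $s=\lceil N/4\rceil$ and split the $2s$ lightest atoms into pairs $(i_l,j_l)$. Each of these atoms has mass at most $1/(N-2s+1)\le2/(N-1)$. For $a\in\mathbb R^s$, let $u(a)$ have entry $v_{i_l}a_l$ at $i_l$, entry $-v_{j_l}a_l$ at $j_l$, and zeros elsewhere.

Let $\Pi$ be the orthogonal projector onto the set of $a$ for which all the functionals vanish on $u(a)$. Let $I=\{l:\Pi_{ll}\ge1/2\}$. Then

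$$Q:=\sum_{l\in I}\Pi_{ll}^2\ge\sum_{l=1}^s(2\Pi_{ll}-1)\ge s-2(m+1)\ge N/8.$$

Draw $l\in I$ with probability $\Pi_{ll}^2/Q$, and set $a=\pm\Pi e_l/\Pi_{ll}$ with a fair sign. For $j\ne l$ we have $\Pi_{jl}^2\le\Pi_{ll}-\Pi_{ll}^2\le\Pi_{ll}^2$, so $\|a\|_\infty=|a_l|=1$. Thus $v+u(a)$ is a probability vector with mean $v$ and smaller support. Since $\mathbb E\,aa^\top\preceq\mathrm{Id}/Q$, every real vector $z$ satisfies

$$\mathbb E\langle z,u(a)\rangle^2\le\frac8N\sum_l(v_{i_l}z_{i_l}-v_{j_l}z_{j_l})^2\le\frac{32}{N(N-1)}\sum_iv_iz_i^2.$$

*Reducing to $B\ge b$ atoms.* Let $N$ decrease from the initial support size to $B+1$, and apply the step whenever the support has size exactly $N$. The vectors form a martingale. The final value of $\langle z,v\rangle$ therefore has variance at most $32/B$ times the initial value of $\sum_iv_iz_i^2$.

*The tree.* Place $[n]$ at the leaves of a complete binary tree of height $\lceil\log_2n\rceil$, and discard empty nodes. Each node $\nu$ stores $p(\nu)=\sum_{i\in\nu}p^i$ and $y(\nu)=\sum_{i\in\nu}y^i$. Start with unit mass at the root. To descend to height $j$, split each mass between the children in proportion to $p$. Then reduce to $b(j+1)^2$ atoms, preserving the total mass and $\sum_\nu v_\nu y(\nu)/p(\nu)$.

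At every height $\mathbb Ev_\nu=p(\nu)$. At the leaves, $w^i=v_i/p^i$ therefore defines a $b$-design with $Yw=Y\mathbf 1$.

For $z\in\mathbb R^n$, let $\bar z_\nu$ be its $p$-weighted average over $\nu$. Splitting does not change $\sum_\nu v_\nu\bar z_\nu$, and $\sum_\nu p(\nu)\bar z_\nu^2\le\sum_ip^iz_i^2$ at each height. Summing the variances gives

$$\mathbb E\langle z,v-p\rangle^2\le\sum_{j\ge0}\frac{32}{b(j+1)^2}\sum_ip^iz_i^2\le\frac{53}b\sum_ip^iz_i^2.$$

Apply this to each coordinate of $(z^i/p^i)_i$. The cost bounds hold because $O(\min\{n,b\log^2n\})$ nodes are active at a time, and $\Pi$ is determined by $m+1$ vectors. □

The second lemma shows that Lewis weights of the sketch compete with the best subspace, although that subspace is never computed.

**Lemma 5.** *Fix $G$, and let $p$ be computed by Rule B from $Y=SG$. There is a matrix $B=B(G,S)$ such that*

$$\mathbb E_S\sum_i\frac{\|g^i-By^i\|^2}{p^i}\le C\,\tau_r(G)^2.$$

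*Proof. The weights.* An update $\ell\mapsto\ell'$ satisfies $\sum_i\ell_i'^2/\ell_i=\operatorname{rank}M\le m$, so $\sum_i\ell_i'\le(m\sum_i\ell_i)^{1/2}$. The final weights therefore sum to at most $2m$.

Let $P$ be any linear map with $PY\ne0$. Omitting zero terms, put

$$\Gamma=\Big\|\sum_j\frac{Py^j(Py^j)^\top}{\|Py^j\|}\Big\|_{\rm op}.$$

We claim that $\ell_i\ge\|Py^i\|/\Gamma$ throughout the iteration. This holds initially because $\Gamma\ge\|Py^i\|$. Suppose it holds for $\ell$, and let $z=P^\top Py^i/\|Py^i\|$. Then $z^\top Mz\le\Gamma^2$, so

$$\|Py^i\|=\langle z,y^i\rangle\le(z^\top Mz)^{1/2}\ell_i'\le\Gamma\ell_i'.$$

This proves the claim, and hence

$$p^i\ge\frac{\|Py^i\|}{4m\Gamma}. \tag{3}$$

*The subspace.* Let $\tau=\tau_r(G)$ and start from a minimizing subspace $U$. Let $h_i$ be the projection of $g^i$ onto $U^\perp$. Put $a_i=\|h_i\|$ and $N=\sum_{a_i>0}h_ih_i^\top/a_i$.

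While $N$ has an eigenvalue above $2\tau/r$, add a corresponding unit eigenvector $u$ to $U$. Each $a_i$ drops by at least $\langle h_i,u\rangle^2/(2a_i)$, so $\sum_ia_i$ drops by more than $\tau/r$. The process therefore stops with

$$s:=\dim U\le2r,\qquad \operatorname{tr}N=\sum_ia_i\le\tau,\qquad\|N\|_{\rm op}\le2\tau/r.$$

*The sketch.* Let the columns of $Q$ be an orthonormal basis of $U$. Split $S$ into blocks $S_1$ and $S_2$ with $5r$ and $7r$ rows. Define $By=Q(S_1Q)^+y_{(1)}$, where $y_{(1)}$ is the first block of $y$. Almost surely,

$$g^i-By^i=h_i-Q(S_1Q)^+S_1h_i.$$

Since $S_1h_i$ is independent of $S_1Q$, the mean of the inverse Wishart law gives

$$\mathbb E\|g^i-By^i\|^2=a_i^2\Big(1+\frac s{5r-s-1}\Big)\le2a_i^2.$$

Indices with $a_i=0$ contribute nothing, and we omit them.

Put $k=5r$. As a function of $S_2Q$, choose $O\in\mathbb R^{k\times7r}$ with orthonormal rows and $OS_2Q=0$. Let $Py=Oy_{(2)}$. Then $Py^i=S'h_i$, where $S'$ is a standard Gaussian map from $U^\perp$ to $\mathbb R^k$, independent of $S_1$. By (3), Cauchy–Schwarz and $\mathbb E\|S'h_i\|^{-2}=a_i^{-2}/(k-2)$,

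$$\mathbb E\sum_i\frac{\|g^i-By^i\|^2}{p^i}\le8m\sum_ia_i^2\,\mathbb E\frac\Gamma{\|S'h_i\|}\le\frac{8m\tau}{\sqrt{k-2}}\,(\mathbb E\Gamma^2)^{1/2}. \tag{4}$$

Separating the indices with $\|S'h_j\|<a_j\sqrt k/2$ gives

$$\Gamma\le\frac2{\sqrt k}\|S'N^{1/2}\|_{\rm op}^2+\frac{\sqrt k}2\sum_ja_j1_{\{\|S'h_j\|<a_j\sqrt k/2\}}.$$

Each event has probability at most $e^{-0.3k}$ by the chi-square Chernoff bound. So the second term has $L^2$ norm at most $C\tau/\sqrt k$.

The variable $\|S'N^{1/2}\|_{\rm op}$ has mean at most $\sqrt{\operatorname{tr}N}+\sqrt{k\|N\|_{\rm op}}\le C\sqrt\tau$ [12, Proposition 10.1]. It is $\|N\|_{\rm op}^{1/2}$-Lipschitz in $S'$, so Gaussian concentration bounds its $L^4$ norm by $C\sqrt\tau$. Hence $(\mathbb E\Gamma^2)^{1/2}\le C\tau/\sqrt k$, and (4) is at most $C\tau^2$. □

### 3.3 Useful lemmas

Write

$$R_k:=\mathbb E\|x_k-x^*\|^2,\qquad D_k:=\mathbb ED(x_k),\qquad H_t:=\mathbb E|G^t-G_*|^2.$$

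**Lemma 6.** *The matrix $S^{t+1}$ is independent of $G^{t+1}$, and*

$$H_{t+1}\le\frac1J\sum_{k=tJ}^{(t+1)J-1}D_k.$$

*Proof.* The iterates of epoch $t$, its shift $c$, and $S^{t+1}$ are mutually independent. The first two determine $G^{t+1}$. Given the iterates, each $k_i$ is uniform on the epoch. Thus $H_{t+1}$ is the epoch average of $\mathbb E|G(x_k)-G_*|^2$, and Lemma 1 applies. □

**Lemma 7.** *Define*

$$(V,\beta):=\begin{cases}\big(\sigma_b^2/(1-\theta)^3,\ \ 5\Lambda/\theta^2\big)&\text{for Rule A},\\[2pt] \big(C_2\tau_r^2/b,\ \ L_F+C_2\Lambda/b\big)&\text{for Rule B},\end{cases}$$

*where $C_2$ is a large absolute constant. At any iteration $k$ that uses the design built from $Y^t$,*

$$\mathbb E\|G(x_k)w_k\|^2\le V+\beta(D_k+H_t).$$

*Proof.* By Lemma 1, $(\mathbb E|G(x_k)-G^t|^2)^{1/2}\le\sqrt{D_k}+\sqrt{H_t}$.

For Rule A, write $G(x_k)=G^t+(G(x_k)-G^t)$. The first bound of Lemma 3 holds for every sketch, so it applies to the difference even though $x_k$ depends on $S^t$. The second applies conditionally on $G^t$, by Lemma 6. Minkowski's inequality and Lemma 2(b) give

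$$\begin{aligned}(\mathbb E\|G(x_k)w_k\|^2)^{1/2}&\le\frac{\sigma_b+\sqrt{\Lambda H_t}}{1-\theta}+\sqrt{\frac\Lambda\theta}\big(\sqrt{D_k}+\sqrt{H_t}\big)\\&\le\frac{\sigma_b}{1-\theta}+\sqrt{\frac{5\Lambda(D_k+H_t)}\theta}.\end{aligned}$$

Square this using $(u+v)^2\le u^2/(1-\theta)+v^2/\theta$.

For Rule B, take $B$ from Lemma 5. Since $Y^t(w_k-\mathbf 1)=0$,

$$G(x_k)w_k-\nabla F(x_k)=(G(x_k)-BY^t)(w_k-\mathbf 1).$$

By Lemmas 4, 5 and 6 and the bound $p^i\ge L_i/(2\Lambda)$, its second moment is at most

$$\frac{106}b\Big(2\Lambda\,\mathbb E|G(x_k)-G^t|^2+C\,\mathbb E\,\tau_r(G^t)^2\Big).$$

Lemma 2(b) gives $\mathbb E\,\tau_r(G^t)^2\le2\tau_r^2+2\Lambda H_t$. Adding $\mathbb E\|\nabla F(x_k)\|^2\le L_FD_k$ finishes the proof. □

### 3.4 Main Theorem

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $(V,\beta)$ be as in Lemma 7. Run Algorithm 1 with any $J\ge1$ and nonincreasing step sizes $0<\alpha_t\le1/\beta$. Define*

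$$s_t:=\sqrt{\alpha_t\beta},\qquad\rho_t:=(1-s_t)\big(1-e^{-(2-\alpha_t\beta)\alpha_t\mu J}\big),$$

$$T^t:=\|x_{tJ}-x^*\|^2+s_t\alpha_tJ\,|G^t-G_*|^2.$$

*Then for all $t\ge0$,*

$$\mathbb E\,T^{t+1}\le(1-\rho_t)\,\mathbb E\,T^t+J\alpha_t^2V.$$

*Moreover, $R_k\le\mathbb E\,T^t+J\alpha_t^2V$ throughout epoch $t$.*

*Proof.* Drop the subscript from $\alpha_t$, $s_t$ and $\rho_t$, and put $W=V+\beta H_t$. Unbiasedness and Lemma 7 give

$$R_{k+1}\le R_k-\alpha(2-\alpha\beta)D_k+\alpha^2W. \tag{5}$$

Let $R=R_{tJ}$, $R'=R_{(t+1)J}$ and $\lambda=e^{-(2-\alpha\beta)\alpha\mu J}$. Iterating (5) with $D_k\ge\mu R_k$ gives

$$R'\le\lambda R+J\alpha^2W.$$

Summing (5) instead, and using Lemma 6 and $\alpha\beta\le1$, gives

$$\alpha JH_{t+1}\le R-R'+J\alpha^2W.$$

The weights $s_t\alpha_t$ are nonincreasing, so

$$\begin{aligned}\mathbb E\,T^{t+1}&\le R'+s\alpha JH_{t+1}\\&\le(1-s)R'+sR+sJ\alpha^2W\\&\le\big(s+(1-s)\lambda\big)R+J\alpha^2\beta H_t+J\alpha^2V.\end{aligned}$$

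Now $s+(1-s)\lambda=1-\rho$, and $J\alpha^2\beta=s\cdot s\alpha J\le(1-\rho)\,s\alpha J$. This proves the recursion. The last claim follows from $R_k\le R+J\alpha^2W$ and the same bound on $J\alpha^2\beta$. □

With Rule A, the noise added per iteration is $\alpha^2\sigma_b^2/(1-\theta)^3$. The corresponding term in [1, Theorem 1] is at least $2\alpha^2\sigma_*^2$.

**Corollary 1.**

*(a) For a constant step size $\alpha<1/\beta$,*

$$\mathbb E\,T^t\le(1-\rho)^tT^0+J\alpha^2V/\rho.$$

*The last term is $(1+o(1))\,\alpha V/(2\mu)$ as $\alpha\to0$. If $V=0$, convergence is linear.*

*(b) For $\alpha_t=\min\{1/\beta,\,1/(\mu J(t+1))\}$, we have $\limsup_kkR_k\le V/\mu^2$.*

*Proof.* Part (a) follows by summing a geometric series. In (b), $\rho_t=(2-o(1))/t$. So $u_t=t\,\mathbb E\,T^t$ satisfies

$$u_{t+1}\le\Big(1-\frac{1-o(1)}t\Big)u_t+\frac{(1+o(1))V}{\mu^2Jt}.$$

Since $\sum_t1/t$ diverges, $\limsup_tu_t\le V/(\mu^2J)$. The last claim of Theorem 1 transfers this to all iterations. □

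**Corollary 2.** *Let $0<\varepsilon\le\Delta:=\|x_0-x^*\|^2+|G_*|^2/\mu$, and define*

$$\Phi(c):=(n+c)\Big(1+\frac{\log(\Delta/\varepsilon)}{\log(2+n/c)}\Big).$$

*Run Algorithm 1, then continue SGD with the last design held fixed, using the parameters in the proof. This reaches $\mathbb E\|x-x^*\|^2\le\varepsilon$. The total number of gradient evaluations, including those for the table, is at most*

$$(1+O(\theta))\frac{b\,\sigma_b^2}{\mu^2\varepsilon}+O_\theta\Big(\Phi\Big(\frac{b\Lambda}\mu\Big)\Big)\qquad\text{with Rule A},$$

$$O\Big(\frac{\tau_r^2}{\mu^2\varepsilon}+\Phi\Big(\frac{\Lambda+bL_F}\mu\Big)\Big)\qquad\text{with Rule B}.$$

*Proof.* For Rule B put $\theta=1/4$. Set

$$\kappa=\frac\beta\mu\ge1,\qquad J=\Big\lceil\max\Big\{\frac nb,\frac\kappa{\theta^4}\Big\}\Big\rceil,\qquad a=\sqrt{\frac J\kappa}\ge\theta^{-2},\qquad\alpha=\frac1{\beta a}.$$

Then $s=a^{-1/2}$, $\alpha\mu J=a$ and $J\alpha^2=1/(\beta\mu)$. Also $T^0\le\sqrt a\,\Delta$, and

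$$1-\rho\le a^{-1/2}+e^{-a}\le a^{-1/4}\le1/2.$$

Let $\delta=\theta\varepsilon/2$ and run $t=2+\lceil4\log(\Delta/\delta)/\log a\rceil$ epochs. Corollary 1(a) gives

$$\mathbb E\,T^t\le\delta+\frac{2V}{\beta\mu},\qquad W:=V+\beta H_t\le V+\theta\beta\mu\,\mathbb E\,T^t\le(1+2\theta)V+\theta\beta\mu\delta.$$

Now keep the design built from $Y^t$, stop updating the table, and restart the iteration count. Use the step sizes

$$\alpha_j=\frac1{(1-\theta)\mu(j+j_0)},\qquad j_0=\frac{2\kappa}\theta.$$

Inequality (5) still holds, and $\alpha_j\beta\le2\theta$. With $u=j+j_0$, it gives

$$R_{j+1}\le\Big(1-\frac2u\Big)R_j+\frac W{(1-\theta)^2\mu^2u^2}.$$

Multiply by $u(u-1)$ and telescope. Since $R_0\le\mathbb E\,T^t$, for $K\ge8\kappa/\theta^3$ we obtain

$$R_K\le\frac{j_0^2R_0}{K^2}+\frac W{(1-\theta)^2\mu^2K}\le2\delta+\frac{(1+3\theta)V}{(1-\theta)^2\mu^2K}.$$

This is at most $\varepsilon$ once also $K\ge(1+3\theta)V/((1-\theta)^3\mu^2\varepsilon)$.

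The total cost is $t(bJ+n)+bK$. The stated bounds follow from $bJ=O(n+b\kappa/\theta^4)$ and $a^4\ge2+n/(b\kappa)$. □

With Rule B and $b=O(r)$, the transient is within a constant factor of that in [2], or smaller, whenever $rL_F\le n\mu+\Lambda$.

If $\operatorname{rank}G_*\le r$ and $n\ge Cr^2$, we can also apply Rule B to sums over blocks of $r$ components. Merging components does not increase the rank. This gives linear convergence with memory $O(n+rd)$ and $O(r^2)$ gradients per iteration.

### 3.5 Optimality

**Theorem 2.** *Fix any problem satisfying Assumptions 1–3. Let $x_{k+1}=x_k-\alpha_kG(x_k)w_k$, where the $\alpha_k>0$ are deterministic. Suppose the law of $w_k$ given the past is a $b$-design, chosen with full knowledge of the problem if desired. Then*

$$\limsup_{k\to\infty}k\,\mathbb E\|x_k-x^*\|^2\ge\frac{\sigma_b^2}{L_F^2}.$$

*Proof.* We may assume $\sigma_b>0$ and $R_k\to0$, since otherwise the claim is immediate. By Lemma 2(a) and (b),

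$$\mathbb E\|G(x_k)w_k\|^2\ge\mathbb E\big(\sigma_b-\Lambda\|x_k-x^*\|\big)_+^2\ge V_k:=\sigma_b^2-2\sigma_b\Lambda\sqrt{R_k}.$$

Here $V_k\to\sigma_b^2$. For large $k$, Lemma 1 gives

$$R_{k+1}\ge R_k-2\alpha_kL_FR_k+\alpha_k^2V_k\ge R_k\Big(1-\frac{L_F^2R_k}{V_k}\Big).$$

The first inequality shows $R_{k+1}>0$ when $R_k=0$, and the second shows it when $R_k$ is small and positive. So eventually $R_k>0$ and

$$\frac1{R_{k+1}}\le\frac1{R_k}+\frac{L_F^2}{V_k-L_F^2R_k}.$$

Summing gives $\limsup_k1/(kR_k)\le L_F^2/\sigma_b^2$. □

Every problem thus falls into one of two cases. If $\sigma_b=0$, Rule A converges linearly. If $\sigma_b>0$, no method in this class has error $o(1/k)$.

The constant is also sharp for every configuration of gradients. Given any $G$ with $G\mathbf 1=0$, take $f_i(x)=\frac\mu{2n}\|x\|^2+\langle g^i,x\rangle$. Then $G_*=G$ and $L_F=\mu$, so Theorem 2 matches Corollary 1(b) up to the factor $(1-\theta)^{-3}$.

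The last result explains why Rule B competes with $\tau_r$ instead of $\sigma_b$.

**Proposition 1.** *Given $b$ and an integer table $G$ with $G\mathbf 1=0$, it is NP-hard to decide whether $\sigma_b(G)=0$.*

*Proof.* Take an instance of exact cover by 3-sets on $3k$ elements, with $k\ge3$, in which element $j$ lies in $c_j\ge1$ sets. Let the columns of $G$ be the indicator vectors of the sets, one column $z=-(1,\dots,1)$, and $c_j-1$ copies of $-e_j$ for each $j$. They sum to zero. Put $b=k+1$.

An exact cover together with $z$ is a zero-sum group of size $b$. Each remaining set forms a zero-sum group with three of the columns $-e_j$, and this uses all of them. Hence $\sigma_b(G)=0$.

Conversely, if $\sigma_b(G)=0$, then some $u_A$ has $Gu_A=0$ and positive weight on $z$. At most $k$ sets then cover all $3k$ elements, so they form an exact cover. □

## References

[1] A. El Hanchi. A theory of variance reduction for optimization and sampling based on importance sampling. Manuscript, 2020. See also A. El Hanchi and D. A. Stephens, arXiv:2103.12293.

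[2] A. El Hanchi, D. A. Stephens and C. J. Maddison. Stochastic reweighted gradient descent. *ICML*, PMLR 162:8359–8374, 2022.

[3] D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. arXiv:1310.5715.

[4] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin and P. Richtárik. SGD: General analysis and improved rates. *ICML*, 2019.

[5] P. Zhao and T. Zhang. Accelerating minibatch stochastic gradient descent using stratified sampling. Preprint, 2014.

[6] J. Liu and L. Xu. Accelerating stochastic gradient descent using antithetic sampling. Preprint, 2018.

[7] F. Cosentino, H. Oberhauser and A. Abate. Carathéodory sampling for stochastic gradient descent. arXiv:2006.01819.

[8] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi and L. Mackey. Low-rank thinning. *ICML*, 2025.

[9] R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

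[10] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.

[11] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[12] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

[13] J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika* 91, 2004.

[14] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[15] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability* 22, 2012.
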